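\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof for Universal Sequential\\ Outlier Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The universal sequential outlier test of Li, Nitinawarat and Veeravalli is revisited, and a short self-contained proof of its performance guarantees is given. Only one probabilistic estimate is used: an explicit random variable has mean at most one. Wrong decisions, the stopping time and the effect of truncation are all controlled by this variable on each sample path. The test is left unchanged, and the settings with known and unknown typical distribution are treated together. The error probability at a large threshold $T$ is shown to be at most $1/T$. The truncation horizon, originally required to grow at least as fast as $T\log T$, need only grow faster than $\log T$, and this condition is shown to be necessary. The model with distinct outliers is covered by the same argument.
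\end{abstract}

\section{Introduction}

This paper concerns the sequential identification of outliers among finitely many independent sequences over a finite alphabet. A majority of the sequences follow a typical distribution $\pi$. The others, if there are any, follow a different distribution $\mu$. A test reads one symbol from each sequence at every step, and must eventually stop and name the outliers. It is called universal if it works without knowledge of $\mu$, or without knowledge of either distribution.

Li, Nitinawarat and Veeravalli treated the fixed sample size problem in \cite{lnv-fixed}, and gave a sequential test for multiple outliers in \cite{lnv}. Their main result \cite[Theorems 2 and 3]{lnv} says that, at threshold $T$, the test errs with probability $O(1/T)$. When outliers are present, it also stops after at most $(1+o(1))(\log T)/\alpha$ steps on average, for an explicit $\alpha>0$. The paper \cite{lnv} contains no proofs, and the full account is \cite{lnv-journal} (see also \cite{li-thesis}). Diao and Zhou \cite{diao-zhou} later gave a simpler achievability proof for exactly one outlier and no null hypothesis. They change the stopping rule, and obtain the expected stopping time from the convergence and uniform integrability of the normalized stopping time.

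Sequential tests are customarily analyzed in stages (see, e.g., \cite{baum-veer}). One bounds the probability of a wrong decision, finds the almost sure limit of the normalized stopping time, and proves a tail bound in order to pass to expectations. For a truncated test one must also bound the probability of reaching the horizon. A more direct route \cite{chernoff,gar-kauf} sums the tail probabilities of the stopping time, but still estimates these tails and the error probability separately. We replace all of these estimates by the single inequality $\E[Z]\leq 1$, for a random variable $Z$ that does not depend on $T$. Two short deterministic arguments show that a wrong stop forces $Z>T$, and that the stopping time is at most an affine function of $\log T$ and $\log^+ Z$. The theorems follow by taking expectations and applying Markov's inequality. No law of large numbers, tail bound for the stopping time or uniform integrability argument is needed.

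The ingredients have precedents. The bound on $\E[Z]$ is the usual count of types \cite[Ch.~11]{cover-thomas}, applied to Shtarkov's sum of maximized likelihoods \cite{shtarkov}. That a wrong stop forces a large divergence from the true distribution is the standard correctness argument for generalized likelihood rules \cite{gar-kauf}, \cite[Proposition 21]{kauf-koolen}. Continuity of the test statistic at the true distribution is used as in \cite{gar-kauf}. The idea of bounding a stopping time through random variables that dominate the empirical deviations at all times is taken from Qin, Klabjan and Russo \cite{qkr}, who study Gaussian bandits and handle the error probability separately. Our contribution is to match one such variable to the threshold of the test in \cite{lnv}, so that it settles every part of the analysis.

Section \ref{sec-prelim} fixes notation. Section \ref{sec-identical} states and proves the main result, which concerns identical outliers. Section \ref{sec-distinct} applies the proof to distinct outliers.

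\section{Preliminaries}\label{sec-prelim}

Let $\cY$ be a finite set with $|\cY|\geq 2$, and let $\cP(\cY)$ be the set of distributions on it. Logarithms are to base $e$, and $\log^+x\triangleq\max(\log x,0)$. We write $H$ for entropy and
\[
D(q\|r)\triangleq\sum_{y\in\cY}q(y)\log\frac{q(y)}{r(y)}
\]
for relative entropy. The only result we quote is Pinsker's inequality, $D(q\|r)\geq\frac12\|q-r\|_1^2$ \cite{cover-thomas}. For tuples $\bq,\bp\in\cP(\cY)^M$, put $D(\bq\|\bp)\triangleq\sum_{i=1}^M D(q_i\|p_i)$.

For a non-empty $A\subseteq\{1,\ldots,M\}$, let $\bar q_A\triangleq|A|^{-1}\sum_{i\in A}q_i$ and
\[
J_A(\bq)\triangleq\sum_{i\in A}D(q_i\|\bar q_A)=|A|H(\bar q_A)-\sum_{i\in A}H(q_i).
\]
The two expressions show that $J_A$ is nonnegative and continuous. Expanding the logarithms gives $\sum_{i\in A}D(q_i\|r)=J_A(\bq)+|A|D(\bar q_A\|r)$. Hence
\begin{equation}
J_A(\bq)=\min_{r\in\cP(\cY)}\sum_{i\in A}D(q_i\|r), \label{eq-var}
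\end{equation}
and the minimum is attained at $r=\bar q_A$.

\section{Model with Identical Outliers}\label{sec-identical}

Fix integers $M\geq3$ and $1\leq K<M/2$, and distinct distributions $\mu,\pi\in\cP(\cY)$ with full support. Let $\cS$ be the family of subsets of $\{1,\ldots,M\}$ with at most $K$ elements, and let $\cS_+\triangleq\cS\setminus\{\emptyset\}$. Under the hypothesis $S\in\cS$, we observe $M$ independent sequences, the $i$-th being i.i.d.\ with distribution
\[
p_i=\begin{cases}\mu,&i\in S,\\ \pi,&i\notin S.\end{cases}
\]
We write $\bp=(p_1,\ldots,p_M)$, and use $\Prob_S$ and $\E_S$ for probability and expectation under $S$. The null hypothesis is $S=\emptyset$.

A test with final decision $\delta$ has maximal error probability
\[
P_{\max}\triangleq\max_{S\in\cS}\Prob_S\{\delta\neq S\}.
\]
A family of tests indexed by $T$ is \emph{universally consistent} if $P_{\max}\to0$ as $T\to\infty$, for all $\mu,\pi$ as above.

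\subsection{The Universal Test}

We recall the test of \cite{lnv}. Let $\bg_n\in\cP(\cY)^M$ be the tuple of empirical distributions of the sequences after $n$ steps. Each $S\in\cS_+$ is given the score
\begin{equation}
G_S(\bq)\triangleq
\begin{cases}
J_S(\bq)+\sum_{j\notin S}D(q_j\|\pi),&\text{if $\pi$ is known},\\[2pt]
J_S(\bq)+J_{S^c}(\bq),&\text{if $\pi$ is unknown}.
\end{cases}\label{eq-score}
\end{equation}
Up to a term that does not depend on $S$, the logarithm of the generalized likelihood of $S$ is $-nG_S(\bg_n)$.

Let $\hat S_n$ minimize $G_S(\bg_n)$ over $\cS_+$. Let $\Delta(\bq)$ be the second smallest of the numbers $G_S(\bq)$, $S\in\cS_+$, minus the smallest, counting ties with multiplicity. The scores are nonnegative and continuous, and hence so is $\Delta$. With $c\triangleq(M+1)|\cY|$, a threshold $T>0$ and a horizon $f(T)\geq0$, the stopping time $N^*$ and the decision $\delta^*$ are given by
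\begin{gather}
\tilde N\triangleq\inf\big\{n\geq1:\ n\Delta(\bg_n)>\log T+c\log(n+1)\big\},\label{eq-stop}\\
N^*\triangleq\min\big(\tilde N,\lfloor f(T)\rfloor\big),\qquad
\delta^*\triangleq\begin{cases}\hat S_{\tilde N},&\tilde N\leq f(T),\\ \emptyset,&\tilde N>f(T).\end{cases}\label{eq-test}
\end{gather}
In \cite{lnv}, the function $f$ must grow at least as fast as $T\log T$. We assume only that
\begin{equation}
f(T)/\log T\to\infty\quad\text{as }T\to\infty.\label{eq-horizon}
\end{equation}
The function $f$ is a fixed part of the test, and the constant $C$ below refers to this fixed $f$. The proof gives one $C$ for all horizons with $f(T)\geq T\log T$.

\subsection{Performance of the Test}

For $S,S'\in\cS_+$, the averages of $\bp$ over $S'$ and over its complement are
\[
u=\frac{|S\cap S'|\mu+|S'\setminus S|\pi}{|S'|},\qquad
v=\frac{|S\setminus S'|\mu+|S^c\cap S'^c|\pi}{M-|S'|}.
\]
We also put
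\[
\eta_S\triangleq\min_{r\in\cP(\cY)}\big[|S|D(\mu\|r)+D(\pi\|r)\big],\qquad
\overline\eta_S\triangleq\min_{r\in\cP(\cY)}\big[D(\mu\|r)+(M-K-|S|)D(\pi\|r)\big].
\]
Both are positive, because $M-K-|S|\geq1$, the minima are attained by (\ref{eq-var}), and no $r$ equals both $\mu$ and $\pi$. The next two statements contain Theorems 2 and 3 of \cite{lnv}, respectively.

\begin{theorem}\label{thm-known}
Suppose that $\pi$ is known. There is a constant $C=C(M,K,\mu,\pi)$ such that the test (\ref{eq-stop}), (\ref{eq-test}) satisfies
\begin{equation}
P_{\max}\leq\frac CT\ \text{ for all }T>0,\qquad P_{\max}\leq\frac1T\ \text{ for all }T\geq C.\label{eq-error}
\end{equation}
In particular, it is universally consistent. For every $S\in\cS_+$, as $T\to\infty$,
\begin{equation}
\E_S[N^*]\leq\frac{\log T}{\alpha_S}(1+o(1))\leq\frac{-\log P_{\max}}{\beta_S}(1+o(1)),\label{eq-time}
\end{equation}
where $\alpha_S\geq\beta_S>0$ are given by
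\begin{align*}
\alpha_S&\triangleq\min_{S'\in\cS_+\setminus\{S\}}
\Big[|S\cap S'|D(\mu\|u)+|S'\setminus S|D(\pi\|u)+|S\setminus S'|D(\mu\|\pi)\Big],\\
\beta_S&\triangleq\begin{cases}D(\mu\|\pi),&|S|=K,\\ \min\big(D(\mu\|\pi),\eta_S\big),&1\leq|S|<K.\end{cases}
\end{align*}
\end{theorem}

\begin{theorem}\label{thm-unknown}
Suppose that $\mu$ and $\pi$ are both unknown. Then all the conclusions of Theorem \ref{thm-known} hold with $\alpha_S$ and $\beta_S$ replaced by
\begin{align*}
\overline\alpha_S&\triangleq\min_{S'\in\cS_+\setminus\{S\}}
\Big[|S\cap S'|D(\mu\|u)+|S'\setminus S|D(\pi\|u)
+|S\setminus S'|D(\mu\|v)+|S^c\cap S'^c|D(\pi\|v)\Big],\\
\overline\beta_S&\triangleq\begin{cases}\overline\eta_S,&|S|=K,\\ \min\big(\overline\eta_S,\eta_S\big),&1\leq|S|<K.\end{cases}
\end{align*}
\end{theorem}

\begin{IEEEproof}[Proof of Theorems \ref{thm-known} and \ref{thm-unknown}]
Fix the true hypothesis $S\in\cS$ and its tuple $\bp$. Choosing $r=\mu$ or $r=\pi$ in (\ref{eq-var}) shows that, for all $\bq$ and all $S'\in\cS_+$,
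\begin{equation}
G_{S'}(\bq)\leq D(\bq\|\bp)\qquad\text{if $S'=S$ or $S=\emptyset$}.\label{eq-true}
\end{equation}

\emph{Step 1: The exponents.} Let $S\neq\emptyset$, and put $\alpha\triangleq\Delta(\bp)$. By (\ref{eq-true}), $G_S(\bp)=0$, so $\alpha=\min_{S'\neq S}G_{S'}(\bp)$. Written out, this is $\alpha_S$ when $\pi$ is known and $\overline\alpha_S$ when it is not.

Consider any $S'\in\cS_+\setminus\{S\}$. If $S\subset S'$, then $|S|<K$, and $S'$ contains $|S|$ outliers and at least one typical index. Thus $J_{S'}(\bp)\geq\eta_S$. Otherwise $S'^c$ contains an outlier and at least $M-K-|S|$ typical indices. The second term of $G_{S'}(\bp)$ is then at least $D(\mu\|\pi)$ when $\pi$ is known, and at least $\overline\eta_S$ when it is not. Hence $\alpha_S\geq\beta_S>0$ and $\overline\alpha_S\geq\overline\beta_S>0$.

\emph{Step 2: The probabilistic estimate.} For any $S\in\cS$, define
\[
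Z\triangleq\sum_{n\geq1}(n+1)^{-c}\,e^{nD(\bg_n\|\bp)}.
\]
Each term is at most the sum, so
\begin{equation}
nD(\bg_n\|\bp)\leq\log Z+c\log(n+1)\qquad\text{for all }n\geq1.\label{eq-Z}
\end{equation}
On the event $\{\bg_n=\bq\}$, the likelihood ratio of $\bq$ to $\bp$ for the first $n$ steps is $e^{nD(\bq\|\bp)}$. So, if this event has positive probability, then $\Prob_S\{\bg_n=\bq\}\,e^{nD(\bq\|\bp)}$ is its probability when the sequences are drawn from $\bq$, which is at most $1$. Since $\bg_n$ takes at most $(n+1)^{M|\cY|}$ values,
\begin{equation}
\E_S[Z]\leq\sum_{n\geq1}(n+1)^{M|\cY|-c}\leq\sum_{n\geq1}(n+1)^{-2}\leq1.\label{eq-mean}
\end{equation}

\emph{Step 3: A wrong stop forces $Z>T$.} Suppose that $\tilde N=n<\infty$ and $\hat S_n\neq S$. Take $S'=S$ if $S\neq\emptyset$, and any $S'\in\cS_+\setminus\{\hat S_n\}$ otherwise. Since $S'\neq\hat S_n$ and the scores are nonnegative, $\Delta(\bg_n)\leq G_{S'}(\bg_n)$. By (\ref{eq-stop}), (\ref{eq-true}) and (\ref{eq-Z}),
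\[
\log T+c\log(n+1)<n\Delta(\bg_n)\leq nD(\bg_n\|\bp)\leq\log Z+c\log(n+1).
\]
Thus $Z>T$.

\emph{Step 4: $Z$ bounds the stopping time.} Let $S\neq\emptyset$ and $0<a<\alpha$. By the continuity of $\Delta$ at $\bp$ and Pinsker's inequality, there is an $\epsilon>0$ such that
\[
D(\bq\|\bp)\leq2\epsilon\quad\Longrightarrow\quad\Delta(\bq)>a+\epsilon.
\]
Choose $n_0\geq1$ so that $c\log(n+1)\leq\epsilon n$ for all $n\geq n_0$. Neither $\epsilon$ nor $n_0$ depends on $T$ or on the observations. For any integer $n\geq\max\{(\log T)/a,\ (\log Z)/\epsilon,\ n_0\}$, inequality (\ref{eq-Z}) gives $D(\bg_n\|\bp)\leq2\epsilon$, and therefore
\[
n\Delta(\bg_n)>an+\epsilon n\geq\log T+c\log(n+1).
\]
So $\tilde N\leq n$ for every such $n$. For $T\geq1$, it follows that
\begin{equation}
\tilde N\leq\frac{\log T}{a}+\frac{\log^+Z}{\epsilon}+n_0+1.\label{eq-path}
\end{equation}

\emph{Step 5: Conclusion.} For the error probability, take $a=\alpha/2$. By (\ref{eq-horizon}), there is a $C\geq1$ such that
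\[
(1/a+1/\epsilon)\log T+n_0+1\leq f(T)
\]
for all $T\geq C$ and each of the finitely many $S\in\cS_+$. Let $T\geq C$, and suppose that $Z\leq T$. If $S\neq\emptyset$, then $\tilde N\leq f(T)$ by (\ref{eq-path}), and $\delta^*=S$ by Step 3. If $S=\emptyset$, then $\tilde N=\infty$ by Step 3, and again $\delta^*=S$. Markov's inequality and (\ref{eq-mean}) now give
\[
\Prob_S\{\delta^*\neq S\}\leq\Prob_S\{Z>T\}\leq1/T.
\]
For $T<C$ we have $P_{\max}\leq1<C/T$. This proves (\ref{eq-error}).

For the stopping time, take any $0<a<\alpha$. Since $N^*\leq\tilde N$ and $\log^+Z\leq Z$, inequalities (\ref{eq-mean}) and (\ref{eq-path}) give
\[
\E_S[N^*]\leq\frac{\log T}{a}+\frac1\epsilon+n_0+1.
\]
Divide by $\log T$, let $T\to\infty$, and then let $a\uparrow\alpha$. This is the first inequality in (\ref{eq-time}), in both settings. The second follows from Step 1, because $\log T\leq-\log P_{\max}$ for $T\geq C$.
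\end{IEEEproof}

\begin{remark}\label{rmk-limit}
As observed in \cite{lnv}, $\overline\beta_S\to\beta_S$ when $M\to\infty$ with $K$ and $S$ fixed. Indeed, with $m=M-K-|S|$, the minimum defining $\overline\eta_S$ is attained at $r_m=(\mu+m\pi)/(m+1)$. Hence $D(\mu\|r_m)\leq\overline\eta_S\leq D(\mu\|\pi)$, and $r_m\to\pi$.
\end{remark}

\begin{remark}\label{rmk-sharp}
The first inequality in (\ref{eq-time}) is an asymptotic equality in both settings. Let $S\neq\emptyset$. On the almost sure event $\{Z<\infty\}$, we have $\Delta(\bg_n)\to\alpha$ by (\ref{eq-Z}), and $\tilde N<\infty$ by (\ref{eq-path}). Moreover, $\tilde N\Delta(\bg_{\tilde N})>\log T$ and $\Delta$ is bounded. Hence $\tilde N\to\infty$ as $T\to\infty$, and
\[
\liminf_{T\to\infty}\frac{\tilde N}{\log T}\geq\frac1\alpha.
\]
By (\ref{eq-horizon}) the same bound holds for $N^*$, and Fatou's lemma transfers it to $\E_S[N^*]$.
\end{remark}

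\begin{remark}
Condition (\ref{eq-horizon}) is necessary for universal consistency. Suppose that $f(T_k)\leq L\log T_k$ for some $L>0$ and some sequence $T_k\to\infty$, and fix $S\neq\emptyset$. Taking $r=\pi$ in (\ref{eq-var}) gives $\alpha\leq|S|D(\mu\|\pi)$, so $\alpha<1/L$ when $\mu$ is close enough to $\pi$. The lower bound on $\tilde N$ in Remark \ref{rmk-sharp} does not involve $f$, and it yields $\Prob_S\{\tilde N>f(T_k)\}\to1$. Thus $P_{\max}\to1$ along $T_k$.
\end{remark}

\section{Model with Distinct Outliers}\label{sec-distinct}

In the second model of \cite{lnv}, the number of outliers is known, but their distributions may differ. The hypotheses form the family $\cS_K$ of subsets with exactly $K$ elements. Under $S\in\cS_K$, we have $p_i=\mu_i$ for $i\in S$ and $p_i=\pi$ otherwise, where $\pi$ has full support and each of $\mu_1,\ldots,\mu_M$ differs from $\pi$. The maximum defining $P_{\max}$ now runs over $\cS_K$.

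\subsection{The Universal Test}

The term $J_S$ is dropped from (\ref{eq-score}). The score $G_S(\bq)$ is therefore $\sum_{j\notin S}D(q_j\|\pi)$ if $\pi$ is known, and $J_{S^c}(\bq)$ if it is not. Define $\hat S_n$, $\Delta$ and $\tilde N$ as before, with $\cS_K$ in place of $\cS_+$. There is no truncation, so $N^*=\tilde N$ and $\delta^*=\hat S_{\tilde N}$.

\subsection{Performance of the Test}

The following statement gives Theorems 4 and 5 of \cite{lnv}, with $C=1$.

\begin{theorem}\label{thm-distinct}
The test satisfies $P_{\max}\leq1/T$ for all $T>0$. It is universally exponentially consistent: for every $S\in\cS_K$, as $T\to\infty$,
\[
\E_S[N^*]\leq\frac{-\log P_{\max}}{\theta_S}(1+o(1)),
\]
where the positive constant $\theta_S$ is
\[
\theta_S\triangleq
\begin{cases}
\min\limits_{i\in S}D(\mu_i\|\pi),&\text{if $\pi$ is known},\\[6pt]
\min\limits_{i\in S}\ \min\limits_{r\in\cP(\cY)}\big[D(\mu_i\|r)+(M-2K)D(\pi\|r)\big],&\text{if $\pi$ is unknown}.
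\end{cases}
\]
\end{theorem}

\begin{IEEEproof}
We may assume that $T\geq1$. As before, $G_S(\bq)\leq D(\bq\|\bp)$. If $S'\in\cS_K$ differs from $S$, then $S'^c$ contains some $i\in S$ and at least $M-2K\geq1$ typical indices. Hence $\alpha\triangleq\Delta(\bp)\geq\theta_S>0$.

Steps 2--4 apply unchanged, with $\cS_K$ in place of $\cS$ and $\cS_+$. They show that the test stops almost surely and errs only if $Z>T$, so $P_{\max}\leq1/T$. Taking expectations in (\ref{eq-path}), as in Step 5, gives $\E_S[N^*]\leq(1+o(1))(\log T)/\alpha$. The claim follows because $\log T\leq-\log P_{\max}$.
\end{IEEEproof}

\begin{remark}
Apply the argument of Remark \ref{rmk-limit} to each $\mu_i$, $i\in S$, with $m=M-2K$. It shows that the second value of $\theta_S$ tends to the first as $M\to\infty$, as noted in \cite{lnv}.
\end{remark}

\end{document}
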